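# On the Self-Synchronization of Multi-Channel Prefix Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-channel prefix decoder that is able to recover from errors does recover, and quickly. We ask whether this survives when the codewords are spread over $n$ channels. We consider finite prefix codes that use every channel and attain the entropy bound. Such a code is *synchronizable* if every finite error can be repaired by some continuation of the data. We prove that, for all alphabet sizes, a synchronizable code recovers with probability one when $n\le3$. The probability that it has not recovered after $t$ symbols is $O(t^{-1/2})$ for $n=2$ and $O(1/\ln t)$ for $n=3$, and neither order can be improved. For every $n\ge4$ and all alphabet sizes, we construct a synchronizable code that, with positive probability, never recovers. The mean recovery time after a random inserted symbol is infinite whenever $n\ge2$. Finally, the entropy assumption cannot be replaced by optimality of the code, even for two channels.

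## I. Introduction

Multi-channel source codes were introduced by Yao and Yeung [2]. Yin, Wang, Ng, Lai, Ng and Ma [1] showed that channels with different alphabets can compress better than any one of them alone, and they extended the Huffman procedure to this setting. These papers, and the later work on the structure of such codes [3], [4], assume error-free channels.

Single-channel Huffman codes have a second virtue besides compression. After an error the decoder cuts the data in the wrong places, but for most codes it soon finds a true codeword boundary and is correct from then on. A multi-channel decoder has one reading head per channel, and all of them must reach a true boundary together. Does it still recover?

### A. Motivating Examples

*Example 1.* The first $(2,3)$-ary code of [1] reads a ternary symbol and, for one of its three values, a bit. Insert one bit into the binary channel. The ternary channel dictates when bits are read, so the binary head stays one place behind forever. No continuation of the data repairs this error.

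*Example 2.* Suppose instead that the length tuple of a codeword depends on a modular sum of symbols taken from all the channels. Two decoders whose heads are misaligned then see unrelated sums. Modulo the direction in which both advance, the difference of their positions behaves like a random walk in dimension $n-1$. Pólya's theorem [9] suggests recovery exactly when $n\le3$.

For a general code the offset is not a random walk. Each decoder rereads symbols that the other has already used, after a delay which is the offset itself. Moreover, three channels give the critical dimension, where a process with zero drift can still be transient [10].

### B. Our Contributions

Obstructions like the one in Example 1 are excluded by asking that recovery be possible after every error. For one channel, possible recovery is certain recovery. We show that, for codes attaining the entropy bound, this implication holds exactly up to three channels.

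| Channels | Probability of no recovery within $t$ symbols, for a synchronizable code attaining the entropy bound |
|---|---|
| $1$ | exponentially small (classical) |
| $2$ | $O(t^{-1/2})$, sharp for every code (Theorems 1 and 2) |
| $3$ | $O(1/\ln t)$, sharp for some code (Theorems 2 and 3) |
| $\ge4$ | bounded away from zero for some code (Theorem 3) |

Each row holds for all alphabet sizes. Theorem 3 also gives, for every $n\ge2$, a synchronizable code that is optimal for a source with arbitrarily small redundancy and yet may never recover.

The main work is Theorem 2. We correct the offset to an exact martingale and decompose its increments according to the last symbol on which they depend in each channel. The single-channel terms of the two decoders cancel. The other terms are nearly orthogonal, with errors that are summable over dyadic scales, and this suffices in the critical dimension.

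### C. Paper Organization

Section II gives the model and earlier work. Section III proves the general lower bound and constructs the martingale. Section IV treats two and three channels, Section V constructs codes that fail to recover, and Section VI concludes.

## II. Background

### A. Complete Multi-Channel Prefix Codes

Channel $i\in[n]$ has an alphabet of size $q_i\ge2$ containing $0$ and $1$. A *word* $w$ is a tuple of strings $w(1),\dots,w(n)$ with length tuple $\ell(w)$. Words are concatenated channel by channel, $\epsilon$ is the empty word, and a string on one channel is also regarded as a word. Vectors are compared coordinatewise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_1$ norm, and $\|w\|=\|\ell(w)\|$.

A set $\mathcal Q$ of words is a *prefix code* if any two of them have, on some channel, components neither of which is a prefix of the other. Put $p(w)=\prod_iq_i^{-\ell_i(w)}$. The code is *complete* if $\sum_{c\in\mathcal Q}p(c)=1$. By the entropy bound [1, Thm. 2], the expected description length equals the entropy exactly when each codeword $c$ has probability $p(c)$. We call this memoryless source the *matched source*.

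From now on, a *code* is a finite complete prefix code that uses every channel. The source is the matched one, except in Theorem 3(c). Let
$$\Lambda=\max_c\|c\|,\qquad \mu=\sum_cp(c)\ell(c),$$
and let $\pi$ be the orthogonal projection onto $\mu^\perp$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

A *stream* is a tuple of $n$ infinite sequences. By completeness, every stream has a unique parse into codewords. The encoded matched source is the stream $\omega$ whose symbols are independent and uniform. Let $\omega[z]$ be its prefix with length tuple $z$, and let $\mathcal F_z=\sigma(\omega[z])$. A random prefix $s$ of $\omega$ is a *stopping prefix* if, for each possible value $x$, we have $s=x$ exactly when $\omega$ begins with $x$. The stream after a stopping prefix is uniform and independent of that prefix.

### B. Recovery from an Error

After finitely many substitutions, insertions and deletions, the transmitted stream is $w\omega$ and the received stream is $w'\omega$, for some words $w,w'$.

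**Definition 1.** The *recovery time* is
$$T(w,w')=\min\{\|s\|: s\text{ is a prefix of }\omega,\ ws\in\mathcal Q^*,\ w's\in\mathcal Q^*\},$$
with $\min\emptyset=\infty$. The code is *synchronizable* if for all $w,w'$ there is a word $s$ with $ws,w's\in\mathcal Q^*$.

Synchronizability is clearly necessary for almost sure recovery from every error. For $n=1$ it is sufficient, and $T$ has an exponential tail, because the decoder has finitely many states. This theory goes back to Gilbert and Moore [5]. Capocelli, Gargano and Vaccaro [6] characterized almost sure recovery by synchronizing strings, and Freiling, Jungreis, Théberge and Zeger [7] showed that almost all complete binary prefix codes have one. The Kruskal count [8] is a related coalescence problem on one sequence. We know of no earlier result on recovery for $n\ge2$.

Our tools are standard: coupling, orthogonal increments of multi-parameter martingales [11], and Lyapunov functions in the manner of Lamperti [12].

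### C. Boundaries

If $w\omega$ has the parse $c_1c_2\cdots$, the *boundaries of $w$* are the points $\ell(c_1\cdots c_t)-\ell(w)$, $t\ge0$. For $z\ge0$, let $Y^w(z)$ be the first boundary that is $\ge z$. From $Y^w(0)$ onwards, the boundaries form a random walk with bounded steps of mean $\mu$. We write $S_t$ for this walk started at $0$, and $\Sigma_0$ for the covariance of $\pi S_1$.

**Lemma 1.** *The number of codewords parsed before reaching $Y^w(0)$ exceeds $C(\|w\|+t)$ with probability at most $e^{-t}$.*

*Proof.* Let $I\neq\emptyset$ be the set of channels on which symbols of $w$ remain. The unread symbols on the other channels are uniform. So the next codeword is empty on all of $I$ with probability $\sum p(c)$, the sum being over the codewords that are empty on $I$. This is at most $1-\min_cp(c)$, as every channel is used. Each step therefore consumes a symbol of $w$ with conditional probability at least $\min_cp(c)$. ∎

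## III. General Results on Recovery

### A. Recovery Is Never Fast

**Theorem 1.** *Let $n\ge2$, and let $a$ be a uniform symbol on a fixed channel $i$, independent of $\omega$. For every code, $\Pr(T(a,\epsilon)>t)\ge\gamma t^{-1/2}$ for all $t\ge1$. In particular, $\mathbb E\,T(a,\epsilon)=\infty$.*

*Proof.* Start decoders at the positions $0,e_i,\dots,me_i$ of $\omega$. The recovery time of each adjacent pair is distributed as $T(a,\epsilon)$. If all $m$ of these times are at most $t$, then all the decoders have the same first boundary of norm at least $t+m$.

The projections of the first and last decoders are centered random walks that start $m|\pi e_i|>0$ apart. Each makes at most $t+m$ steps before that boundary. By Kolmogorov's inequality, they reach a common point in this way with probability at most $C(t+m)/m^2$. This is at most $1/2$ when $m$ is a large multiple of $\sqrt t$. The union bound gives $m\Pr(T(a,\epsilon)>t)\ge1/2$. ∎

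### B. A Martingale for the Position

Define
$$h(w)=\mathbb E\,\pi Y^w(0),\qquad H^w_z=\mathbb E[\pi Y^w(z)\mid\mathcal F_z]=h(w\,\omega[z])+\pi z.$$
Then $h(\epsilon)=0$, and $h(cw)=h(w)$ for every codeword $c$. Since $\pi\mu=0$, Wald's identity gives
$$\mathbb E[H^w_{z'}\mid\mathcal F_z]=H^w_z\qquad(z\le z').\tag{1}$$
If $Y\ge0$ is a boundary of $w$ and $\omega[Y]$ is a stopping prefix, then
$$H^w_z=\pi Y+\tilde H_{z-Y}\quad\text{on }\{Y\le z\},\tag{2}$$
where $\tilde H$ is a copy of the centered martingale $H^\epsilon$, independent of $\omega[Y]$. The matrix $N(z)=\operatorname{Cov}H^\epsilon_z$ is nondecreasing in $z$ in the semidefinite order.

Fix a base point $z^\circ\ge0$. For $y\ge z^\circ$, put $J(y)=\{i:y_i>z_i^\circ\}$ and
$$\Delta_yH=\sum_{I\subseteq J(y)}(-1)^{|I|}H_{y-\sum_{i\in I}e_i},\qquad\text{so that}\qquad H_z=\sum_{z^\circ\le y\le z}\Delta_yH.$$
The term $\Delta_yH$ is $\mathcal F_y$-measurable. For each $i\in J(y)$, it averages to zero over the $y_i$th symbol of channel $i$. Hence $\Delta_yH^w$ and $\Delta_{y'}H^{w'}$ are orthogonal whenever $y\ne y'$.

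For a symbol $a$ on channel $i$, let
$$d_i(w,a)=h(wa)-h(w)+\pi e_i.$$
This is the increment of the martingale on reading $a$, and its mean over $a$ is zero.

### C. Two Consequences of Synchronizability

The first consequence is that a single channel forgets its past.

**Lemma 2.** *Let the code be synchronizable. Then $d_i(x,a)$ is bounded over all strings $x$ on channel $i$. If $x$ is uniform of length $k$, then*
$$\mathbb E\sup_{x',a}|d_i(x'x,a)-d_i(x,a)|\le Ce^{-\gamma k},$$
*where $x'$ ranges over the strings on channel $i$.*

*Proof.* If $x$ has length at least $\Lambda$, the first codeword of $x\omega$ is also that of $xa\omega$. Conditioning on this codeword $c$ gives
$$d_i(x,a)=\mathbb E\,d_i(x\text{ with }c(i)\text{ removed from the front},a).$$
Iterate until fewer than $\Lambda$ symbols remain. This defines a Markov chain on the suffixes of $x$, and it expresses $d_i(x,a)$ as an average of finitely many fixed values. It also reduces the supremum to the finitely many $x'$ shorter than $\Lambda$.

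Fix such an $x'$. Run the chains for $x'x$ and $x$, each with its own independent data on the other channels, and couple them from their first common suffix. It suffices to show that they fail to meet with probability at most $Ce^{-\gamma k}$.

Cut $x$ into segments of a large constant length. Run both chains until fewer than $\Lambda$ symbols remain before a given segment, and call the remaining strings $y$ and $y'$. There is a word $s$ of bounded length with $ys,y's\in\mathcal Q^*$. With conditional probability at least $p(s)^2$, the data of both chains continue with $s$. They then meet inside that segment. Each segment thus gives a fresh chance of meeting, bounded below. ∎

Consequently, for uniform $x$ and $a$, the covariance of $d_i(x,a)$ converges exponentially fast in $k$ to a matrix $\Gamma_i$. We set
$$\Sigma=2\Big(\Sigma_0-\sum_i\mu_i\Gamma_i\Big).$$

The second consequence is that every channel interacts with the others.

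**Lemma 3.** *Let the code be synchronizable, and let $\theta\in\mu^\perp$ have $\theta_j\ne0$. There are words $w,\tilde w$ with $w(j)=\tilde w(j)$, and a symbol $a$, such that $\theta\cdot d_j(w,a)\ne\theta\cdot d_j(\tilde w,a)$.*

*Proof.* Suppose not. Appending the symbols of $w(j)$ one at a time shows that
$$\theta\cdot h(w)=F(w(j))+F'(w),$$
where $F$ is the restriction of $\theta\cdot h$ to strings on channel $j$, and $F'$ depends only on the other components. For a codeword $c$ and a string $x$ on channel $j$, the identities $h(cx)=h(x)$ and $h(c)=0$ give
$$F(c(j)x)=F(c(j))+F(x).$$
Choose $s$ with $s\in\mathcal Q^*$ and $c(j)s\in\mathcal Q^*$. Then $h(s)=h(c(j)s)=0$, so $F(c(j)s(j))=F(s(j))$. Hence $F(c(j))=0$, and $F(c(j)x)=F(x)$ for all $c$ and $x$.

Every string of length at least $\Lambda$ on channel $j$ begins with a nonempty $c(j)$. So $F$ is bounded. But by (1), its mean over the strings of length $k$ is $-k\theta_j$, a contradiction. ∎

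### D. Terms Involving Three Channels

Let $n=3$ and $z^\circ=0$. For $y\ge\mathbf 1$, put $\nu(y)=\mathbb E|\Delta_yH^\epsilon|^2$. By orthogonality, $\nu$ is the triple mixed difference of $\operatorname{tr}N$. Let $\mathcal I=\{y:y\ge(\Lambda+1)\mathbf 1\}$.

**Lemma 4.** *There is a function $\beta\ge0$ on $\mathcal I$ with $\sum_x\beta(x)<\infty$ such that*
$$\nu(y)=\sum_x\beta(x)\sum_{t\ge0}\Pr(x+S_t=y)\qquad(y\in\mathcal I).$$

*Proof.* Applying (2) after one codeword gives $N(z)=\Sigma_0+\mathbb E\,N(z-S_1)$ for $z\ge\Lambda\mathbf 1$. Taking differences, $\nu(y)=\mathbb E\,\nu(y-S_1)$ on $\mathcal I$. Put
$$\beta(y)=\mathbb E[\nu(y-S_1);\,y-S_1\notin\mathcal I].$$
Iteration gives the stated formula.

The sum of $\nu(y)$ over $\mathbf 1\le y\le M\mathbf 1$ is at most $\mathbb E|\pi Y^\epsilon(M\mathbf 1)|^2\le CM$. Each $x$ contributes at least $\beta(x)(M-\|x\|)/\Lambda$ to this sum. Divide by $M$ and let $M\to\infty$. ∎

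## IV. Recovery with Two or Three Channels

In this section the code is synchronizable and $n\in\{2,3\}$. The *lag* between two channels is the linear form
$$L_{ij}z=z_i/\mu_i-z_j/\mu_j,$$
which depends only on $\pi z$.

Let $R$ be a large power of two, and let $W=R^{0.7}$. We fix a constant $K_0$, and then an integer $K$ that is large in terms of $K_0$ and the code. Constants may depend on $K$, except in terms written $O(K_0R)$.

A quantity is *negligible* if it is $O(R^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\approx$ for a difference that is negligible in $L^2$. By Lemma 1, all positions below have moments polynomial in $R$. Negligible events can therefore be dropped from expectations. By Markov's inequality, a bound that holds w.o.p. also passes to conditional expectations, up to a negligible term.

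### A. Steady Words

A word is *reduced* if no codeword is a prefix of it. Let $\operatorname{res}(w)$ be the reduced word left after deleting codewords from the front of $w$. The *offset* of a reduced word $r$ is $u(r)=-\pi\ell(r)$. Some component of $r$ is shorter than $\Lambda$, so
$$\|r\|\le C(|u(r)|+1).$$

**Definition 2.** A reduced word $r$ is *$S$-steady* if
$$\Pr\big(|\pi Y^r(0)-u(r)|>S^{0.6}\big)\le\exp(-S^{0.01}).$$

**Lemma 5.** *Let $\|r\|\le K_0R$. Let $s$ be a stopping prefix with $\ell(s)\ge\lfloor KR\mu\rfloor$ and, w.o.p., $\|rs\|\le R^3$. Then w.o.p. $r^+=\operatorname{res}(rs)$ is $S$-steady for all $S$ with $\max(R,\|r^+\|)^{0.95}\le S\le R^3$.*

*Proof.* Let $\mathcal A$ be the event that one of the following occurs:

- $Y^r(0)\not\le\lfloor KR\mu\rfloor$;
- for some $j$, a stretch of $j$ steps, starting within $R^3$ steps after $Y^r(0)$, has projected displacement greater than $(j+R)^{0.55}$.

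Lemma 1 and Hoeffding's inequality give $\Pr(\mathcal A)\le\exp(-\gamma R^{0.1})$. So w.o.p. $\Pr(\mathcal A\mid s)\le\exp(-R^{0.05})$.

Given $s$, the vector $\pi Y^{r^+}(0)-u(r^+)$ is the projected displacement from the last boundary $\le\ell(s)$ to the first boundary $\ge\ell(s)$. By Lemma 1, this stretch has at most $C(\|r^+\|+R)$ steps, except with probability $e^{-R}$. Outside $\mathcal A$ its displacement is then at most $CS^{0.58}\le S^{0.6}$. Finally, $S^{0.01}\le R^{0.03}$. ∎

### B. One Decoder

Call $v$ *admissible* if it is reduced and $R$-steady, and $\|v\|\le K_0R$. Then $h(v)=u(v)+O(R^{0.6})$.

Let $z^\circ,z',z''$ be lattice points within $O(1)$ of $KR\mu/2$, $KR\mu$ and $2KR\mu$. With base point $z^\circ$, write
$$\xi=H^v_{z''}-H^v_{z'}=\sum_{J\ne\emptyset}\xi_J.$$
Here $\xi_J$ is the sum of the $\Delta_yH^v$ with $z^\circ\le y\le z''$, $y\not\le z'$ and $J(y)=J$.

Let $k=\lceil R^{0.6}\rceil$. Put $\Phi_{i,t}=d_i(x,a)$, where $a$ is the $t$th symbol of $\omega$ on channel $i$ and $x$ consists of the $k$ symbols before it.

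**Lemma 6.** *The following hold uniformly over admissible $v$.*

*(a) W.o.p., $Y^v(0)\le z^\circ-R\mathbf 1$, and every boundary $X$ from $Y^v(0)$ to $Y^v(z'')$ satisfies $\pi X=h(v)+O(R^{0.6})$. Hence w.o.p. $H^v_z=h(v)+O(R^{0.6})$ for $0\le z\le z''$.*

*(b) $\operatorname{Cov}\xi=KR\,\Sigma_0+O(R^{0.6})$.*

*(c) $\xi_{\{i\}}\approx\sum_{z_i'<t\le z_i''}\Phi_{i,t}$, a sum that does not depend on $v$.*

*(d) The terms of $\xi_{\{i,j\}}$ with $|L_{ij}(y-h(v))|>W$ are negligible in $L^2$.*

*(e) If $\theta\in\mu^\perp$ and $\theta_j\ne0$, then $\sum_{J\ni j,\,|J|\ge2}\mathbb E(\theta\cdot\xi_J)^2\ge\gamma_\theta R$.*

*Proof.* Part (a) follows from Lemma 1, steadiness and Hoeffding's inequality.

(b) Let $Y=Y^v(0)$. Apply (2) at $z'$ with the boundary $Y$, and at $z''$ with the boundary $Y+S_j$ reached $j=KR\pm k$ steps later. Up to negligible terms,
$$\operatorname{Cov}\xi=j\Sigma_0+\mathbb E\,N(z''-Y-S_j)-\mathbb E\,N(z'-Y).$$
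W.o.p., $z''-S_j\le z'$ for $j=KR+k$, and $z''-S_j\ge z'$ for $j=KR-k$. The monotonicity of $N$ gives both bounds in (b).

The remaining parts use the following fact. If $z^\circ\le z\le z''$, $z_i>z_i^\circ$, and $L_{ij}(z-h(v))\ge W$ for all $j\ne i$, then
$$H^v_z-H^v_{z-e_i}\approx\Phi_{i,z_i}.\tag{3}$$

To prove it, let $U$ be the first boundary with $U_i\ge0$ and $U_j\ge z_j$ for all $j\ne i$. By (a), w.o.p. $U_j<z_j+\Lambda$ for some $j\neq i$, and then $U_i/\mu_i\le z_i/\mu_i-W+O(R^{0.6})$. So the event $\mathcal A=\{U_i\le z_i-1-k\}$ holds w.o.p.

On $\mathcal A$, let $xa$ be the symbols of channel $i$ in positions $U_i+1,\dots,z_i$. Let $\tilde U$ be $U$ with its $i$th coordinate replaced by $z_i$. Condition on the parse up to $U$ and on $xa$; these data determine $\omega[z]$. The conditional mean of $\pi Y^v(z)$ is $\pi\tilde U+h(xa)$. The same argument for $z-e_i$ gives $\pi(\tilde U-e_i)+h(x)$. Neither this last quantity nor $\mathcal A$ involves $a$. Therefore
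$$H^v_z-H^v_{z-e_i}\approx\mathbb E[d_i(x,a)1_{\mathcal A}\mid\mathcal F_z].$$
By Lemma 2 we may replace $x$ by its last $k$ symbols, which proves (3).

(c) Take $z_i>z_i'$, and $z_j=z_j^\circ$ for $j\neq i$. The lags in (3) are at least $KR/2-O(K_0R)\ge W$, so (3) applies to every term.

(d) By symmetry, consider a term with $L_{ij}(y-h(v))>W$. Since $y\not\le z'$, we have $y_i/\mu_i\ge KR-O(K_0R)$. Keep $y_i$ fixed, and sum the terms whose $j$th coordinate runs from $z_j^\circ+1$ to $y_j$. The sum telescopes to the difference of two increments in direction $i$, and (3) applies to both. So the sum is $\approx0$. By orthogonality, so is each term.

(e) For $z_j'<t\le z_j''$, let $\zeta_t=H^v_z-H^v_{z-e_j}$, where $z$ is $z''$ with its $j$th coordinate replaced by $t$. By orthogonality and (3), the sum in (e) is at least
$$\sum_t\mathbb E\big(\theta\cdot(\zeta_t-\Phi_{j,t})\big)^2,$$
up to a negligible term.

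Take $w,\tilde w,a$ from Lemma 3. Suppose that some boundary $X\ge0$ has $X_j=t-1-\ell_j(w)$, and that the first such boundary satisfies $X+\ell(w),X+\ell(\tilde w)\le z''$. Condition on the parse up to $X$. The stream continues with $wa$ with probability at least $\gamma$, and on this event $\zeta_t$ has mean $d_j(w,a)$ by (1). The same holds for $\tilde w$. The variable $\Phi_{j,t}$ depends only on channel $j$, so it takes one and the same value on both events. The conditional second moment of $\theta\cdot(\zeta_t-\Phi_{j,t})$ is therefore at least $\gamma_\theta$.

By (a), w.o.p. such a boundary exists for at least one of any $\Lambda$ consecutive values of $t$ in $(z'_j,\,1.5KR\mu_j]$. Summing over $t$ proves (e). ∎

The $\Phi_{i,t}$ are martingale differences in $t$. So (b) and (c) give
$$\sum_{|J|\ge2}\operatorname{Cov}\xi_J=\tfrac12KR\,\Sigma+O(R^{0.6}).\tag{4}$$
Together with (e) for $v=\epsilon$, this shows that $\Sigma$ is positive definite on $\mu^\perp$.

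### C. Two Decoders

Let $v,v'$ be admissible, with increments $\xi,\xi'$ on the same stream. Put $D=h(v')-h(v)$ and $A=\operatorname{Cov}(\xi'-\xi)$.

**Lemma 7.** *(a) If $|D|\ge R^{0.9}$, then $\operatorname{tr}A\ge\gamma R$.*

*(b) Let $n=3$. There are functions $b_R\ge0$, not depending on $v,v'$, such that*
$$\sum_{R=2,4,8,\dots}R^{-1}\int b_R<\infty\tag{5}$$
*and the following holds. If $|L_{ij}D|\ge R^{0.8}$ for all $i\ne j$, then $A-KR\,\Sigma$ is $o(R)$. It is also $O(R\,b_R(\alpha)+R^{0.6})$ for every $\alpha$ within $W$ of $L_{12}D$.*

*Proof.* By Lemma 6(c), $\xi_{\{i\}}\approx\xi'_{\{i\}}$. If $|L_{ij}D|\ge R^{0.8}$, every $y$ falls under Lemma 6(d) for $v$ or for $v'$. The cross-covariance of $\xi_{\{i,j\}}$ and $\xi'_{\{i,j\}}$ is then negligible.

It remains to treat $J=\{1,2,3\}$. Fix one lag $L=L_{ij}$. With $\beta$ from Lemma 4, define $g\ge0$ and $b_R$ by
$$g(\tau)^2=\sum_{\|x\|\le3K\|\mu\|R,\ |Lx-\tau|\le3W}\beta(x),\qquad b_R(\alpha)=\frac1W\int g(\tau)g(\tau-\alpha)\,d\tau.$$
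By (2), for $J(y)=\{1,2,3\}$ we have $\mathbb E|\Delta_yH^v|^2=\mathbb E\,\nu(y-Y^v(0))$ up to a negligible term. W.o.p. the argument of $\nu$ lies in $\mathcal I$.

Insert the formula of Lemma 4. For $y\le z''$, only $O(R)$ values of $t$ contribute, and only points $x$ with $\|x\|\le\|z''\|$. W.o.p., $L(Y^v(0)+S_t)=Lh(v)+O(R^{0.6})$ for all these $t$. Hence, up to a negligible term,
$$\sum_{y:\ |Ly-\tau|\le W}\mathbb E|\Delta_yH^v|^2\le CR\,g(\tau-Lh(v)+\eta)^2\qquad\text{for every }|\eta|\le W,$$
the sum being over the terms of $\xi_{\{1,2,3\}}$. The same holds for $v'$.

Apply Cauchy–Schwarz in each window $|Ly-\tau|\le W$, integrate over $\tau$, and divide by $2W$. The cross-covariance of $\xi_{\{1,2,3\}}$ and $\xi'_{\{1,2,3\}}$ then has norm at most $CR\,b_R(\alpha)$ plus a negligible term, for every $\alpha$ within $W$ of $LD$.

Since $\beta$ is summable, $\int g^2=O(W)$, and the part of this integral over $|\tau|\ge R^{0.8}/2$ is $o(W)$. Hence $b_R(\alpha)=o(1)$ uniformly for $|\alpha|\ge R^{0.8}$.

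For (5), let $R=2^m$ and let $\beta_l$ be the mass of $\beta$ on $2^l\le\|x\|<2^{l+1}$. The part of $g^2$ coming from this shell has integral at most $6W\beta_l$ and support of length $O(2^l+W)$. Thus
$$\int g\le C\sum_{l\le m+C}\sqrt{W\beta_l(2^l+W)},$$
and Cauchy–Schwarz gives
$$R^{-1}\int b_R=\frac{(\int g)^2}{RW}\le C\sum_{l\le m+C}\beta_l\,2^{(l-m)/2}+CmR^{-0.3}.$$
This is summable in $m$. With $L=L_{12}$, part (b) now follows from (4).

For (a), the numbers $D_i/\mu_i$ have range at least $\gamma R^{0.9}$, and there are at most three of them. So some channel $j$ has $|L_{ij}D|\ge R^{0.8}$ for all $i\ne j$. For every $J\ni j$ with $|J|\ge2$, the cross-covariance of $\xi_J$ and $\xi_J'$ is then $o(R)$. Apply Lemma 6(e) with $\theta=\pi e_j$. ∎

### D. Rounds

Give $\mu^\perp$ the norm $|x|_*=(x^{\mathsf T}\Sigma^{-1}x)^{1/2}$, and put $\rho(r)=|u(r)|_*$. The *scale* of a reduced word $r$ is the largest power of two not exceeding $\rho(r)$. Call $r$ *good* if it is $R$-steady at its own scale $R$. Choose $K_0$ so that $\rho(r)\le4R$ implies $\|r\|\le K_0R$. Let
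$$f(x)=x\quad(n=2),\qquad f(x)=\ln x\quad(n=3).$$

**Lemma 8.** *There are numbers $\delta_R\ge R^{-0.1}$, summable over powers of two, with the following property. Let $r$ be good, with large scale $R$, and let $\rho=\rho(r)$. There is a stopping prefix $s\in\mathcal Q^*$ such that $r^+=\operatorname{res}(rs)$ and $\rho^+=\rho(r^+)$ satisfy:*

*(a) w.o.p., $r^+$ is good, $\rho/2\le\rho^+\le2\rho$ and $\|s\|\le CR^2$;*

*(b) $\mathbb E(\rho^+)^2\ge\rho^2+\gamma R^2$;*

*(c) $\mathbb E f(\max(\rho^+,1))\le f(\rho)+\delta_R\,\rho f'(\rho)$.*

*Proof.* Put $z_m=\lfloor mKR\mu\rfloor$, $v_m=\operatorname{res}(\omega[z_m])$ and $v_m'=\operatorname{res}(r\,\omega[z_m])$. The sequence
$$D_m=h(v_m')-h(v_m)=H^r_{z_m}-H^\epsilon_{z_m}$$
is a martingale. Let $\sigma$ be the first $m\ge1$ such that $m=R$, or one of $v_m,v_m'$ is not $R$-steady, or
$$|u(v_m)|_*+|u(v_m')-u(r)|_*>R/4.\tag{6}$$
Let $s=\omega[Y^\epsilon(z_\sigma)]$.

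The event $\{\sigma\ge m\}$ belongs to $\mathcal F_{z_{m-1}}$, and on it $v_{m-1}$ and $v'_{m-1}$ are admissible. Conditionally on $\mathcal F_{z_{m-1}}$, Lemmas 6 and 7 therefore apply to the increment $\chi_m=D_{m+1}-D_m$.

(a) By Lemma 6(a), w.o.p. the offsets and the martingales move by $O(R^{0.6})$ between indices $m-1$ and $m$, for every $m\le\sigma$. The martingales also do so between $m$ and $m+1$. By Lemma 5, w.o.p. we do not stop through a failure of steadiness.

The point $Y=\ell(s)$ has a coordinate within $\Lambda$ of that of $z_\sigma$, and w.o.p. $\pi Y=O(K_0R)$. So w.o.p. $Y\le z_{\sigma+1}$. Let $X$ be the last boundary of $r$ with $X\le Y$. Lemma 6(a), applied at index $\sigma-1$, covers both $X$ and $Y$. Hence w.o.p.
$$u(r^+)=\pi X-\pi Y=D_{\sigma+1}+O(R^{0.6}),\tag{7}$$
and $|u(r^+)-u(r)|_*\le R/4+o(R)$. Lemma 5 shows that $r^+$ is good w.o.p.

(b) By Lemma 7(a) and orthogonality of martingale increments,
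$$\mathbb E|D_{\sigma+1}|_*^2-|D_0|_*^2\ge\gamma R\,\mathbb E\sigma.$$
By Lemma 6(b), $\mathbb E|H_{z_{\sigma+1}}-H_{z_1}|^2\le CR\,\mathbb E\sigma$ for each of the two decoders. If $\sigma<R$, then w.o.p. (6) holds at $\sigma$, and one of these two displacements is at least $\gamma R$. Thus $\mathbb E\sigma\ge\gamma R\Pr(\sigma<R)-o(1)$. Also $\mathbb E\sigma\ge R\Pr(\sigma=R)$. So $\mathbb E\sigma\ge\gamma R$, and (b) follows from (7).

(c) If $n=2$, the real martingale $D_m$ keeps its sign up to index $\sigma+1$ w.o.p. By (7), $\mathbb E\rho^+=\rho+O(R^{0.6})$, which suffices.

Let $n=3$. Define a convex function $\Psi\ge0$ by $\Psi(0)=\Psi'(0)=0$ and
$$\Psi''(\alpha)=R^{-0.1}+1_{\{|\alpha|\le2R^{0.8}\}}+b_R(\alpha).$$
For a large constant $K_1$, put
$$G(x)=\ln\max(|x|_*,R/4)-K_1R^{-2}\sum_{i<j}\Psi(L_{ij}x).$$

Work on $\{\sigma\ge m\}$, conditionally on $\mathcal F_{z_{m-1}}$, and write $x=D_{m-1}$ and $\chi=\chi_m$. Let $\psi_{ij}$ be the infimum of $\Psi''$ within distance $W$ of $L_{ij}x$. Split $\chi=\chi_\parallel+\chi_\perp$ along and across $x$, in the inner product of $|\cdot|_*$. Taylor's formula gives, w.o.p.,
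$$G(D_{m+1})-G(D_m)\le\nabla G(D_m)\cdot\chi+\frac{|\chi_\perp|_*^2-|\chi_\parallel|_*^2}{2|x|_*^2}-\frac{K_1}{2R^2}\sum_{i<j}\psi_{ij}(L_{ij}\chi)^2+O(R^{-1.2}).$$
The linear term has mean zero. We distinguish two cases.

*All lags of $x$ are at least $R^{0.8}$ in absolute value.* The second term would have mean zero if $\chi$ had covariance $KR\,\Sigma$. By Lemma 7(b), its mean is at most $C\psi_{12}/R$, and $\mathbb E(L_{12}\chi)^2\ge\gamma R$. For large $K_1$, the third term outweighs the second in mean.

*Some $|L_{ij}x|$ is less than $R^{0.8}$.* Then $\psi_{ij}\ge1$, and $x$ makes an angle $O(R^{-0.2})$ with the line $L_{ij}=0$. Hence
$$|\chi_\perp|_*^2\le C(L_{ij}\chi)^2+CR^{-0.4}|\chi|^2.$$
For large $K_1$, the second and third terms add up to at most $O(R^{-1.2})$ w.o.p.

There are at most $R$ such steps. The first step, from $D_0$ to $D_1$, changes $G$ by $O(R^{-0.4})$ w.o.p. Therefore
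$$\mathbb E\,G(D_{\sigma+1})\le G(D_0)+O(R^{-0.2}).$$
For $|x|=O(R)$, the subtracted term in $G$ is $O(R^{-0.1}+R^{-1}\int b_R)$. Now (5) and (7) give (c). ∎

**Theorem 2.** *Let $\mathcal Q$ be a synchronizable code with its matched source. For all words $w,w'$, as $t\to\infty$,*
$$\Pr(T(w,w')>t)=\begin{cases}O(t^{-1/2}),&n=2,\\ O(1/\ln t),&n=3.\end{cases}$$
*In particular, the decoder recovers with probability one.*

*Proof.* We read $\omega$ from one true boundary to another and record the receiver's reduced word $r$. Recovery has occurred once $r=\epsilon$. Call $r$ *small* if $\rho(r)\le\rho_0$, for a large constant $\rho_0$. There are finitely many small words.

*Repairs.* If $r$ has scale $R$ and is neither small nor good, read $\omega[Y^\epsilon(\lfloor KR\mu\rfloor)]$. This reads $O(\rho)$ symbols on average, and $\mathbb E(\rho^+)^2\le C\rho^2$. By Lemma 5, w.o.p. the new word is good or has $\rho^+\le\rho/2$. So
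$$\mathbb E[(\rho^+)^2;\ r^+\text{ not good}]\le\rho^2/2.$$
Repeat until the word is good or small. Summing a geometric series, both the number of symbols read and the final value of $\rho^2$ have mean $O(\rho^2)$.

*Moves.* From a good word that is not small, perform the round of Lemma 8 and then any necessary repairs. The repairs have a negligible effect on the conclusions of the lemma.

From a small word, read a large fixed number of codewords and then repair. By synchronizability, this reaches $\epsilon$ with probability at least $\gamma$. The mean number of moves made from small words before recovery is therefore bounded. In each of them, the number of symbols read and the new value of $\rho^2$ have bounded mean.

*A Lyapunov function.* Put
$$\delta(x)=\sum_{x/4\le R\le2x}\delta_R,\qquad\phi(x)=1+K_2\int_x^\infty\delta(y)\,\frac{dy}y,$$
where $R$ runs over powers of two and $K_2$ is a large constant. The integral converges. Take $\rho_0$ so large that $\phi\le2$ on $[\rho_0/2,\infty)$. Let $V$ vanish on $[0,\rho_0/2]$, with $V'=\phi f'$ afterwards.

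For a move from a good word that is not small, put $\eta=(f(\rho^+)-f(\rho))/(\rho f'(\rho))$. We restrict to the event in Lemma 8(a). There $(\rho^+/\rho)^2\le1+2\eta+C\eta^2$. By Lemma 8(c), $\mathbb E\eta\le2\delta_R$, and Lemma 8(b) then gives $\mathbb E\eta^2\ge\gamma$. Expanding $V$ as a function of $f$ yields
$$V(\rho^+)-V(\rho)\le\rho f'(\rho)\big(\phi(\rho)\eta-\gamma K_2\delta_R\eta^2\big).$$
For large $K_2$, the mean is negative by a margin that absorbs the negligible terms. So $V(\rho)$ does not increase in mean in these moves.

*Conclusion.* Start from a good or small word with $\rho(r)=\rho_1$. Stop when $r=\epsilon$ or $\rho\ge M$. Optional stopping for $V$, allowing for the moves from small words, gives
$$\Pr(\text{we stop with }\rho\ge M)\le C(1+\rho_1^2)/f(M).$$
By Lemma 8(a) and (b), each move from a word that is not small increases $\min(\rho,2M)^2$, in mean, by at least $\gamma$ times the mean number of symbols it reads. Hence we stop almost surely, and the mean number of symbols read is at most $C(1+\rho_1^2)M^2/f(M)$.

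With $M=\sqrt t$, Markov's inequality bounds the probability of no recovery within $t$ symbols by $C(1+\rho_1^2)/f(\sqrt t)$.

For general $w,w'$, first read $\omega[Y^w(0)]$ and repair. The number of symbols read and the resulting $\rho_1^2$ both have finite mean. Averaging proves the theorem. ∎

## V. Codes That Fail to Recover

We now realize Example 2 over arbitrary alphabets. Let $n\ge2$, and choose $k$ with $2^{k-2}\ge2n$. Select $2n$ binary strings of length $k$ that begin and end with $1$. Call them *markers* and label them by $\mathbb Z_{2n}$. Fix a bijection from $\mathbb Z_{2n}$ to $\{\pm e_1,\dots,\pm e_n\}$.

The decoder first reads a *header* of $k$ symbols from each channel. If all $n$ headers are markers, the *jump* is the vector assigned to the sum of their labels. Otherwise the jump is $0$. The decoder then reads arbitrary further symbols until the length tuple is
$$(k+1)\mathbf 1+\text{jump}.$$
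This defines a complete tree-decodable code $\mathcal Q_n$.

**Lemma 9.** *$\mathcal Q_n$ is synchronizable.*

*Proof.* Continue $w$ and $w'$ with zeros. Eventually both decoders advance by $(k+1)\mathbf 1$ at every step. If their positions agree modulo this vector, they meet.

Otherwise, far along the stream, overwrite the $n$ headers at one boundary of the first decoder with markers. A window that begins and ends with $1$ must coincide with a planted marker. The second decoder does not have this boundary, so it never sees $n$ markers at once and is unaffected. The first decoder makes any jump we choose. Finitely many well-separated plantings make the positions agree modulo $(k+1)\mathbf 1$. ∎

We use a standard fact [13]. Consider a symmetric irreducible random walk on $\mathbb Z^d$ with bounded steps, started far enough from a given finite set. If $d=2$, it avoids the set for $t\ge2$ steps with probability at least $\gamma/\ln t$. If $d\ge3$, it avoids the set forever with positive probability.

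**Theorem 3.** *Let the alphabet sizes be arbitrary, and let $w_m$ consist of $m$ zeros on channel $1$. The synchronizable code $\mathcal Q_n$ has the following properties.*

*(a) If $n=3$ and $m$ is large, then $\Pr(T(\epsilon,w_m)>t)\ge\gamma/\ln t$ for all $t\ge2$.*

*(b) If $n\ge4$ and $m$ is large, then $\Pr(T(\epsilon,w_m)=\infty)>0$.*

*(c) For every $n\ge2$, there are memoryless sources arbitrarily close to the matched source for which $\mathcal Q_n$ is an optimal uniquely decodable code and the following holds. When $\omega$ is the encoding of that source and $m$ is large, $T(\epsilon,w_m)=\infty$ with positive probability.*

*Proof.* Let $X$ and $X'$ be the current boundaries of the true parse and of the receiver's parse. They start at $0$ and $-me_1$. At each step, advance the one with the smaller coordinate sum, and advance $X$ in a tie. If $T\le t$, this schedule reaches $X=X'$ within $2t+m$ steps.

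The sum of the coordinates of $X'-X$ never exceeds $\Lambda$. Once $X$ has moved, it is also at least $-\Lambda$. Call the difference between the largest and smallest coordinates of $X'-X$ the *spread*. While the spread exceeds $\Lambda$, the moving decoder is level with or ahead of the other on some channel. Before $X$ first moves, channel $2$ serves for $X'$; in all other cases this follows from the bounds on the sum.

The header on that channel is uniform given the history and the other headers. If it is a marker, its label is uniform, and so is the sum of the labels. Thus each nonzero jump is uniform on $\{\pm e_i\}$ given the history.

Until the spread drops to $\Lambda$, the successive changes of $X'-X$ therefore form a symmetric random walk on $\mathbb Z^n/\mathbb Z\mathbf 1\cong\mathbb Z^{n-1}$. The points with spread at most $\Lambda$ form a finite set. This proves (a) and (b).

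For (c), multiply $p(c)$ by $1+\lambda$ for the codewords with jump $e_1$, and by $1-\lambda$ for those with jump $-e_1$. The result is a distribution $p_\lambda$ under which the jump has mean $\kappa e_1$, with $\kappa>0$ for $0<\lambda<1$.

Under $p$, the entropy bound shows that any uniquely decodable code with different description lengths is strictly worse than $\mathcal Q_n$. Only finitely many vectors of description lengths have mean below twice the entropy. Hence $\mathcal Q_n$ remains optimal for small $\lambda>0$.

Consider a history of the schedule in which $X$ is level with or ahead of $X'$ on some channel. We claim that its probability under the new source is its old probability times $\prod p_\lambda(c)/p(c)$, taken over the true codewords parsed so far. Indeed, continue the true parse alone for enough steps to pass $X'$ on every channel. It stays ahead on the chosen channel. Under the old source, each further factor $p_\lambda(c)/p(c)$ therefore has conditional mean $1$, and the claim follows.

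While the spread exceeds $\Lambda+1$, the claim applies both before and after a step of the receiver. Its jumps thus keep their old conditional law and have mean zero. The true jumps are independent with mean $\kappa e_1$.

Let $Z=(X-X')_1-(X-X')_2$, which starts at $m$ and is at most the spread. After $j$ true steps, the receiver has made at most $C(j+m)$ steps. By Azuma's inequality, with probability tending to $1$ as $m\to\infty$, the following hold for all $j$:

- the first $j$ true jumps contribute at least $\kappa j/2-m/4$ to $Z$;
- the receiver's jumps, stopped if the spread reaches $\Lambda+1$, subtract at most $\kappa j/2+m/4$.

On this event $Z\ge m/2$ forever, and the decoders never meet. ∎

## VI. Conclusion and Future Directions

For finite prefix codes that use all their channels and attain the entropy bound, the possibility of recovery guarantees recovery exactly when there are at most three channels. This threshold is the same for all alphabet sizes. Even below it, a second channel makes the mean recovery time infinite. The following questions remain open.

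1. Does every synchronizable three-channel code, with its matched source, have an error whose recovery time has a tail of order $1/\ln t$?
2. Which synchronizable codes with four or more channels recover almost surely?
3. Is synchronizability decidable for $n\ge2$?
4. For which unmatched sources does a synchronizable two-channel code recover almost surely?

## References

[1] H. H. F. Yin, X. Wang, K. H. Ng, R. W. F. Lai, L. K. L. Ng, and J. P. K. Ma, "On multi-channel Huffman codes for asymmetric-alphabet channels," arXiv:2105.03606, 2021.

[2] H. Yao and R. W. Yeung, "Zero-error multichannel source coding," in *Proc. IEEE Information Theory Workshop*, 2010.

[3] H. H. F. Yin, K. H. Ng, Y. T. Shing, R. W. F. Lai, and X. Wang, "Decision procedure for the existence of two-channel prefix-free codes," arXiv:1904.12112, 2019.

[4] H. H. F. Yin, H. W. H. Wong, M. Tahernia, and R. W. F. Lai, "Multichannel optimal tree-decodable codes are not always optimal prefix codes," arXiv:2205.05122, 2022.

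[5] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell Syst. Tech. J.*, vol. 38, 1959.

[6] R. M. Capocelli, L. Gargano, and U. Vaccaro, "On the characterization of statistically synchronizable variable-length codes," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[7] C. F. Freiling, D. S. Jungreis, F. Théberge, and K. Zeger, "Almost all complete binary prefix codes have a self-synchronizing string," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[8] J. C. Lagarias, E. Rains, and R. J. Vanderbei, "The Kruskal count," arXiv:math/0110143, 2001.

[9] G. Pólya, "Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz," *Math. Ann.*, vol. 84, 1921.

[10] N. Georgiou, M. V. Menshikov, A. Mijatović, and A. R. Wade, "Anomalous recurrence properties of many-dimensional zero-drift random walks," *Adv. Appl. Probab.*, vol. 48(A), 2016.

[11] R. Cairoli and J. B. Walsh, "Stochastic integrals in the plane," *Acta Math.*, vol. 134, 1975.

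[12] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960.

[13] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
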